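# On Statistical Learning of Projected Simplices: Unmixing with Any Number of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unmixing problem when the sources outnumber the dimensions. Each observation in $\mathbb{R}^K$ is a convex combination of $r$ unknown sources with uniform Dirichlet weights, and the sources may be placed arbitrarily. For $r=K+1$ this is the problem of learning a simplex, for which $\tilde O(K^2/\epsilon)$ samples give total-variation error $\epsilon$. We determine the sample complexity up to logarithmic factors for all $r\ge K\,\mathrm{polylog}\,K$ and all inverse-polynomial $\epsilon$. It stops growing with $r$ at an explicit threshold. In particular, for $\epsilon\ge K^{-1/2}$, an unlimited number of sources costs $\tilde\Theta(K^{5/2}/\epsilon^3)$ samples. We also give an algorithm that learns every such model in quasi-polynomial time, with no separation, genericity or conditioning assumption. The same algorithm locates every source whose leverage is at least inverse-polylogarithmic.

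## 1 Introduction

A pixel of a satellite image, or the expression profile of a tissue sample, is often modeled as a blend of pure sources in unknown proportions. Najafi et al. [1] studied this model in the form
$$\boldsymbol X_i=\boldsymbol\Theta\boldsymbol p_i,\qquad i=1,\dots,n,\tag{1}$$
where the columns of $\boldsymbol\Theta\in\mathbb R^{K\times r}$ are the sources and the $\boldsymbol p_i$ are independent uniform Dirichlet vectors. They took $r=K+1$, so that the data are uniform on a simplex. They proved that the smallest enclosing simplex reaches total-variation error $\epsilon$ from $\tilde O(K^2/\epsilon)$ samples.

The number of measured features is set by the instrument, however, and the number of sources can be much larger. For $r>K+1$ the data follow the projection of the uniform law on a higher-dimensional simplex. The support may have exponentially many facets, which is the obstacle that [1] identify for polytopes with more than $K+1$ vertices. Moreover, the density is no longer constant, and some sources may lie inside the convex hull of the others. Two questions arise. How much does each additional source cost in samples? Can the model be learned in less than exponential time when nothing is assumed about $\boldsymbol\Theta$?

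We answer both. Up to logarithmic factors, the sample complexity is
$$\frac{K\min\{r,r_*\}}{\epsilon^2},\qquad r_*\triangleq\min_{j\ge3}\ \max\left\{K^{j-2},\ K\left(\frac{K}{\epsilon^2}\right)^{\frac1{j-1}}\right\},\tag{2}$$
where $j$ ranges over integers. Thus each source costs about $K/\epsilon^2$ samples until there are $r_*$ of them, and further sources are free. At constant accuracy, removing all limits on $r$ raises the cost only from $K^2$ to $K^{5/2}$. On the computational side, we show that polylogarithmically many orders of moments determine the distribution, for every $\boldsymbol\Theta$. This leads to an algorithm with running time $\exp(\mathrm{polylog}(r/\epsilon))$.

Section 1.1 discusses earlier work and Section 2 fixes the notation. Section 3 states the results and the algorithm, and Section 4 concludes. Proofs are in Appendices A and B.

### 1.1 Related Works

Earlier work falls into two groups, according to whether $r$ may exceed $K+1$.

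For $r=K+1$, Anderson, Goyal and Rademacher [3] gave a polynomial-time algorithm, following the work of Frieze, Jerrum and Kannan on cubes [2]. They also observed that multiplying the data by a gamma variable turns the problem into Independent Component Analysis (ICA) with exponential sources. We use this reduction throughout. Noisy observations and the minimum-volume estimator are studied further in [4, 5].

For larger $r$, the relevant literature concerns overcomplete ICA and aims at recovering every source. The guarantee of Goyal, Vempala and Xiao [6] depends on the least singular value of a Khatri–Rao power of the mixing matrix. Some such condition is needed for that goal, since distinct mixing matrices can produce almost identical distributions [7, 8]. Laverny [9] fits multivariate gamma convolutions, the class obtained from (1) by the reduction above, and proves consistency and convergence results. We know of no earlier minimax rate for (1) with large $r$, and of no subexponential algorithm valid for all $\boldsymbol\Theta$.

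Several of our tools have precedents. Sample bounds that do not depend on the number of summands are known for sums of Bernoulli variables [10]. Diakonikolas and Kane [11] introduced the strategy of computing a quasi-polynomial list of candidate parameters from moments and then fitting weights. Our Lemma 5 is a version of their covering theorem, which we prove directly using the reweighting idea of [12]. The matrix in (5) below is a regularized Maronna scatter matrix [13], related to the leverage reweighting of [14]. Lemma 2 combines Nummelin splitting, as used in [15], with a transport bound in the spirit of [16]. Lemma 4 uses the Christoffel function to locate a support, as in [17].

## 2 Notation and Definitions

Write $\mathbb P_{\Theta}$ for the law of $X$ in (1) and $\theta_1,\dots,\theta_r$ for the sources. Repeated sources are allowed, so Dirichlet weights with arbitrary positive integer parameters are included. We assume that the sources affinely span $\mathbb R^K$, since otherwise one can work in the affine hull of the data. With $\bar\theta$ the average source,
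$$S\triangleq\sum_k(\theta_k-\bar\theta)(\theta_k-\bar\theta)^T=r(r+1)\operatorname{Cov}(X).$$

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors. For $M\succ0$, $\|\cdot\|_M$ is the same norm after the change of coordinates $x\mapsto M^{-1/2}x$. The ball of radius $R$ about the origin is $B_R$. The letter $G$ denotes a standard Gaussian vector, independent of whatever it is added to. Total variation is $\mathcal D_{\rm TV}$. The constants $c,C>0$ may change from line to line.

**Definition 1.** The *leverage* of a point $\theta$ is $\|\theta-\bar\theta\|_S^2$. It is affine invariant, and the leverages of the sources sum to $K$.

**Definition 2.** The *sample complexity* $n^*(K,r,\epsilon)$ is the least $n$ for which some estimator, for every $\Theta$, returns a distribution within total variation $\epsilon$ of $\mathbb P_\Theta$ with probability at least $2/3$.

Repetition raises the confidence to $1-\zeta$ at the cost of a factor $O(\log(1/\zeta))$.

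For a finitely supported measure $\nu=\sum_i\alpha_i\delta_{a_i}$ on $\mathbb R^d$, define
$$Y_\nu\triangleq\sum_i(\Gamma_i-\alpha_i)a_i,\qquad T_j(\nu)\triangleq\int a^{\otimes j}\,d\nu(a),$$
where the $\Gamma_i\sim\mathrm{Gamma}(\alpha_i,1)$ are independent. Adding measures corresponds to adding independent vectors. For $j\ge2$, the $j$th cumulant of $Y_\nu$ is $(j-1)!\,T_j(\nu)$. We call $\nu$ *integral* if it is a sum of unit atoms. In that case $Y_\nu$ is log-concave.

The *lift* of $\Theta$ is the integral measure on $\mathbb R^d$, $d=K+1$, with atoms $a_k=\big(\theta_k/\sqrt{r(r+1)},\,1/\sqrt r\big)$. It satisfies
$$Y_\nu+T_1(\nu)=\Gamma\cdot\left(\frac{X}{\sqrt{r(r+1)}},\frac1{\sqrt r}\right),\qquad \Gamma\sim\mathrm{Gamma}(r,1)\text{ independent of }X.\tag{3}$$
If $X$ is isotropic, then $T_2(\nu)=I$.

## 3 Statistical Learning of Projected Simplices: Method and Results

**Theorem 1 (Sample Complexity).** *For every $A\ge1$ there are $c,C>0$ such that the following holds. If $K\ge C$, $K^{-A}\le\epsilon\le c$ and $r\ge K\log^{15}K$, then*
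$$\frac{K\min\{r,r_*\}}{\epsilon^2\log^CK}\ \le\ n^*(K,r,\epsilon)\ \le\ \frac{K\min\{r,r_*\}}{\epsilon^2}\log^CK.$$
*The upper bound holds for all $r\ge K+1$. Moreover, $Kr_*\epsilon^{-2}\log^CK$ samples suffice for an estimator that is given no information about $r$.*

The proof is in Appendix A. The first three regimes are as follows.

| accuracy | $r_*$ | samples for unrestricted $r$ |
|---|---|---|
| $K^{-1/2}\le\epsilon\le c$ | $K^{3/2}/\epsilon$ | $K^{5/2}/\epsilon^3$ |
| $K^{-1}\le\epsilon\le K^{-1/2}$ | $K^2$ | $K^3/\epsilon^2$ |
| $K^{-5/2}\le\epsilon\le K^{-1}$ | $K^{4/3}/\epsilon^{2/3}$ | $K^{7/3}/\epsilon^{8/3}$ |

The saturation has a geometric explanation. Every configuration of sources has an ellipsoid with two properties. Few lifted sources lie outside it, and the lifted data nearly contain an independent Gaussian summand that is much wider than the ellipsoid. The sources inside are blurred by this Gaussian and affect the distribution only through their low-order moments.

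The estimator of Theorem 1 searches an exponentially large cover. The next theorem avoids this search.

**Theorem 2 (Learning in Quasi-Polynomial Time).** *There is an absolute constant $C$ such that, given $r$ and $\epsilon\in(0,1/2)$, Algorithm 1 uses at most $\exp(\log^C(r/\epsilon))$ samples and arithmetic operations. It returns sources $\hat\Theta=[\hat\theta_1|\cdots|\hat\theta_m]$, positive weights $\alpha_i$ with sum $r$, and a covariance matrix $\hat\Sigma$. For every $\Theta$, with probability at least $2/3$, the law of*
$$\hat\Theta\hat p+\hat\Sigma^{1/2}G,\qquad\hat p\sim\mathrm{Dirichlet}(\alpha),$$
*is within total variation $\epsilon$ of $\mathbb P_\Theta$.*

*The same conclusion holds if the samples carry additive Gaussian noise of known covariance $\Sigma_0\preceq\sigma^2\operatorname{Cov}(X)$, for a known $\sigma\ge1$. In that case $r/\epsilon$ is replaced by $r\sigma/\epsilon$ in the cost.*

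The proof is in Appendix A. The Gaussian term in the output is a small smoothing. The fitted weights also locate individual sources.

**Corollary 1 (Recovery of Sources).** *For any integer $L\ge1$, Algorithm 1 can be run at cost $\exp((L+\log(r/\epsilon))^C)$ so that its output also satisfies*
$$\Big|\sum_kf(\theta_k)-\sum_i\alpha_if(\hat\theta_i)\Big|\le\epsilon$$
*for every $f$ that is $1$-Lipschitz in $\|\cdot\|_S$ and vanishes at all points of leverage at most $1/L$. Conversely, for $K=2$, large $r=L$ and $\epsilon<1/(2\sqrt L)$, every method with this guarantee needs $\exp(cL^{1/9})$ samples.*

The proof is in Appendix B. Taking $f$ to be a narrow cone shows that each source of leverage at least $2/L$ is found, however close it lies to other sources.

### 3.1 Fitting the Model

The cumulants of the lifted data are linear in $\nu$. Once a list of candidate sources is available, fitting them is a linear program.

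**Algorithm 1 (Unmixing by cumulant matching).** The parameters are a degree $D$ and a tolerance $\delta$, with $D$ and $\log(1/\delta)$ polylogarithmic.

1. Whiten the data, using estimates of the mean and covariance of $X$.
2. Using (3), compute estimates $\hat m_\beta$ of $\int x^\beta d\nu$ for $|\beta|\le D$.
3. Compute candidate atoms $y_i$ by Lemma 5, and project them onto $B_2\cap\{x_d=1/\sqrt r\}$.
4. Find $\alpha_i\ge0$ with $\sum_i\alpha_i=r$ and $|\sum_i\alpha_iy_i^\beta-\hat m_\beta|\le\delta/2$ for all $|\beta|\le D$.
5. Discard zero weights, undo the lift, add a small isotropic Gaussian, and undo the whitening.

The main work is to show that every feasible point in Step 4 is accurate, although the program may have very different solutions.

## 4 Conclusions

Unmixing with Dirichlet weights has polynomial sample complexity however many sources are present, with the rate given by (2). It can also be carried out in quasi-polynomial time without geometric assumptions.

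Several questions remain. The exponent in Theorem 2 is large, the algorithm uses more samples than Theorem 1 requires, and its output may have more than $r$ sources. We do not know whether polynomial time is possible. Our lower bound also leaves open the range $K+1<r<K\log^{15}K$, within which the dependence on the error changes from $1/\epsilon$ to $1/\epsilon^2$.

## A Proof of Theorems

We use the following known results.

- **(F1)** An isotropic log-concave $U\in\mathbb R^d$ satisfies $\mathcal D_{\rm TV}(U,U+tG)\le Cdt$ [18, Proposition 10].
- **(F2)** Under a log-concave law, a polynomial of degree $j$ satisfies $\|f\|_{L^p}\le(Cp)^j\|f\|_{L^2}$ for $p\ge2$ [19].
- **(F3)** If independent $d\times d$ matrices satisfy $0\preceq Z_i\preceq bI$ and $\sum\mathbb EZ_i\succeq mI$, then $\sum Z_i\succeq mI/2$ with probability at least $1-de^{-m/(8b)}$ [20].
- **(F4)** If a weakly continuous curve of laws with finite second moments satisfies $\frac d{dt}\int f\,dp_t=\int\langle\nabla f,v_t\rangle dp_t$ for all $f\in C_c^\infty$, then $W_2(p_0,p_1)\le\int_0^1\|v_t\|_{L^2(p_t)}dt$ [21, Theorem 8.3.1].
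- **(F5)** Given $N$ distributions, one of which is within $\epsilon$ of the truth, $O(\epsilon^{-2}\log N)$ samples suffice to select one within $O(\epsilon)$ with probability $0.9$ [22, Chapter 6].

For any coupling of $U$ and $V$,
$$\mathcal D_{\rm TV}(U+tG,V+tG)\le\mathbb E\min\{1,\|U-V\|/t\}.\tag{4a}$$
If $U$ is log-concave with covariance at least $I/4$, then
$$\mathcal D_{\rm TV}(U,U+tG)\le Cd\sqrt t.\tag{4b}$$
To see this, whiten $U$, add $\sqrt t\,G'$ to both vectors, and use (F1) twice and (4a) once. Consequently, two such log-concave vectors are within $\epsilon$ in total variation whenever $\mathbb E\|U-V\|\le(\epsilon/d)^C$.

Throughout, $\Lambda\ge\log d$ is an integer larger than a suitable constant. We put
$$\eta=e^{-\Lambda},\qquad\varrho=\Lambda^{-4},\qquad P_\nu=\text{law of }Y_\nu+\eta G.$$

**Lemma 1.** *$\mathcal D_{\rm TV}(P_\nu,P_{\nu'})\le\eta^{-1}\sup_f\int f\,d(\nu-\nu')$, where $f$ ranges over $1$-Lipschitz functions with $f(0)=0$.*

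For $M\succeq\eta^2I$, define
$$V_M(\nu)=\eta^2I+\int\min\Big\{1,\frac{\varrho^2}{\|a\|_M^2}\Big\}aa^Td\nu,\qquad\Psi_M(\lambda,\lambda')=\sum_{i\ge2}\Lambda^{3i}\|T_i(\lambda)-T_i(\lambda')\|_M.$$
We call $\nu$ *spread at $M$* if $V_M(\nu)\succeq M/\Lambda$ and $\operatorname{tr}T_2(\nu)\le1/\eta$.

**Lemma 2 (Comparison).**

*(a) Let $\mu$ be spread at $M$. There are laws $Q_\lambda$, indexed by the measures with $\operatorname{tr}T_2(\lambda)\le1/\eta$, such that*
$$\mathcal D_{\rm TV}(Q_\lambda,P_{\mu+\lambda})\le\eta,\qquad\mathrm{KL}(Q_\lambda\|Q_{\lambda'})\le(\Psi_M(\lambda,\lambda')+\eta)^2.$$

*(b) Let $\nu=\mu+\lambda$ and $\nu'=\mu+\lambda'$, with $\mu$ arbitrary. If $\nu/2$ and $\nu'/2$ are spread at $M$, then $\mathcal D_{\rm TV}(P_\nu,P_{\nu'})\le\Psi_M(\lambda,\lambda')+6\eta$.*

All lemmas are proved in Appendix B. To apply Lemma 2 we need a suitable $M$. For integral $\nu$ and $\tau>0$, Brouwer's theorem on the set $\eta^2I\preceq M\preceq\eta^2I+T_2(\nu)$ gives a solution of
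$$M=\eta^2I+\sum_k\min\Big\{1,\frac{\tau}{\|a_k\|_M^2}\Big\}a_ka_k^T.\tag{5}$$
Call $a_k$ *heavy* if $\|a_k\|_M^2>\tau$, and *light* otherwise. Let $u_k$ be the unit vector along $M^{-1/2}a_k$. Equation (5) implies
$$\sum_{\rm heavy}u_ku_k^T\preceq I/\tau,\qquad\#\{\text{heavy atoms}\}\le d/\tau,\qquad\sum_{\rm light}\|a_k\|_M^2\le d.\tag{6}$$

### Proof of Theorem 1

Constants may depend on $A$. Take $\Lambda=\lceil C\log K\rceil$ with $C$ large. Since $K^{3/2}\le r_*\le K^{A+3/2}$, every order $j$ chosen below is at most $A+4$.

**Upper bound.** We first cover the laws of $Y_\nu$, where $\nu$ is integral, has any number of atoms, and satisfies $T_2(\nu)=I$. Let $j$ attain the minimum in (2), and set
$$\epsilon_1=\epsilon\Lambda^{-6j},\qquad\tau=(\epsilon_1^2/d)^{1/(j-1)}\le\Lambda^{-12}.$$
Choose $M$ by (5) and write $\nu=\mu+\lambda$, with $\mu$ heavy and $\lambda$ light. We assign to $\nu$ a label with four parts.

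1. A matrix $M_0$ from a fixed grid, with $M\preceq M_0\preceq2M$. There are $\exp(Cd^2\Lambda)$ choices.
2. The heavy atoms, each rounded to accuracy $\eta\epsilon\tau/d$. By (6), there are $\exp(Cd^2\Lambda/\tau)$ choices.
3. The tensors $T_i(\lambda)$ for $2\le i<j$, to accuracy $\epsilon_1$ in $\|\cdot\|_{M_0}$. There are $\exp(Cd^{j-1}\Lambda)$ choices.
4. The tensors $T_i(\lambda)$ for $j\le i<2j$, to the same accuracy.

We count the choices in part 4 by Maurey's sampling argument. Work in $M_0$-coordinates and put $\phi(a)=(a^{\otimes i}/\|a\|^2)_{j\le i<2j}$, with $\phi(0)=0$. On $B_{\sqrt\tau}$ this map is $C$-Lipschitz and has norm at most $C\tau^{(j-2)/2}$. By (6), the tuple in part 4 is $d$ times a convex combination of such values. Sampling
$$\lceil Cd^2\tau^{j-2}/\epsilon_1^2\rceil=\lceil Cd/\tau\rceil$$
terms from that combination gives root-mean-square error at most $\epsilon_1/2$. Rounding the sampled points to accuracy $c\epsilon_1/d$ leaves $\exp(Cd^2\Lambda/\tau)$ choices. In total, the logarithm of the number of labels is at most
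$$C\Lambda(d^{j-1}+d^2/\tau)\le Kr_*\Lambda^C.$$

Suppose that $\mu+\lambda$ and $\mu'+\lambda'$ share a label. Lemma 1 gives $\mathcal D_{\rm TV}(P_{\mu'+\lambda'},P_{\mu+\lambda'})\le2\epsilon$. Since $M_0\succeq M$ and $\tau\le\varrho^2$, we have $V_{M_0}(\mu+\lambda)\succeq M\succeq M_0/2$. Light atoms have weight one in $V_{M_0}$, so replacing $\lambda$ by $\lambda'$ changes this matrix by at most $2\epsilon_1M_0$. Both $(\mu+\lambda)/2$ and $(\mu+\lambda')/2$ are therefore spread at $M_0$. By the label and (6),
$$\Psi_{M_0}(\lambda,\lambda')\le2\epsilon_1\sum_{i<2j}\Lambda^{3i}+2d\sum_{i\ge2j}\Lambda^{3i}\tau^{(i-2)/2}\le C\epsilon.$$
Lemma 2(b) and (4b) now show that $Y_{\mu+\lambda}$ and $Y_{\mu'+\lambda'}$ are within $C\epsilon$. One representative per label gives a $C\epsilon$-cover.

For a given $r\le r_*$, we can instead round every atom to accuracy $\eta\epsilon/r$. By Lemma 1 and (4b), this gives a $C\epsilon$-cover of size $\exp(CKr\Lambda)$.

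It remains to pass from $Y_\nu$ to $X$. If $X$ is isotropic, (3) gives
$$X=\sqrt{1+1/r}\;\frac{(Y_\nu)_{1:K}}{1+(Y_\nu)_d/\sqrt r},$$
and applying this map to a cover gives a cover. Also, $\mathbb E\|X-(Y_\nu)_{1:K}\|\le C\sqrt{K/r}$. For $r>(K/\epsilon)^C$, (4a) and (4b) therefore allow us to replace the map by the coordinate projection. Handling all $r$ at once thus multiplies the size of the cover by only $(K/\epsilon)^C$.

For general $X$, use $O(K^2)$ samples to whiten. Log-concave variables have bounded standardized fourth moments. By Chebyshev's inequality, with probability $0.9$ the whitened vector satisfies
$$\|\mathbb EX\|\le0.1,\qquad0.9I\preceq\operatorname{Cov}(X)\preceq1.1I.\tag{7}$$
It is then a bounded affine image of an isotropic model. Rounding the affine map to accuracy $(\epsilon/K)^C$ changes the law by at most $\epsilon$ and requires $\exp(CK^2\Lambda)$ choices. Apply (F5) to fresh samples and rescale $\epsilon$.

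**Lower bound.** We need a converse to Lemma 2.

**Lemma 3 (Separation).** *Let $j\ge3$, and let $\nu,\nu'$ be integral with $T_2(\nu),T_2(\nu')\preceq C_0I$. Suppose that*
$$\|T_i(\nu)-T_i(\nu')\|\le\Delta\quad(2\le i<j),\qquad\Delta\le\|T_j(\nu)-T_j(\nu')\|\le1.$$
*If $\Delta\le c$, then $\mathcal D_{\rm TV}(Y_\nu,Y_{\nu'})\ge c\Delta/\log^j(1/\Delta)$. Here $c$ depends only on $j$ and $C_0$.*

*Parameters.* Put $r_0=\min\{r,r_*\}$, and let $j\ge3$ be the largest integer with $r_0\ge K^{j-2}\Lambda^{14}$. Since $K^{j-2}<r_0\le r_*$, definition (2) forces $r_0\le K(K/\epsilon^2)^{1/(j-1)}$. Set
$$h=\lfloor K/j\rfloor,\qquad q=\min\Big\{h^{j-2},\Big\lfloor\frac{r_0}{K\Lambda^4}\Big\rfloor\Big\},\qquad\Delta=C_1\epsilon\log^j\frac1\epsilon,\qquad t=\frac{\Delta q^{(j-1)/2}}{\sqrt h},$$
where $C_1$ is a large constant. For large $K$,
$$q\ge K^{j-3}\Lambda^9,\qquad q\ge\frac{cr_0}{K\Lambda^{14}},\qquad3Kq\le r,\qquad t\le1.$$

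*Construction.* Choose $j$ disjoint blocks of $h$ coordinates in $\mathbb R^K$. In $\mathbb Z_h^{j-1}$, take $q$ orbits of translation by $(1,\dots,1)$. This gives $N=qh$ distinct tuples. The $k$th tuple selects one coordinate from each of the first $j-1$ blocks. Let $z_k$ be the sum of the corresponding basis vectors. Each coordinate of those blocks is selected $q$ times, so $\sum_kz_kz_k^T\preceq jqI$.

Let $W$ have columns $w_1,\dots,w_N\in\{\pm h^{-1/2}\}^h$, placed in the last block. Let $\lambda_W$ have the $N$ atoms
$$\big(q^{-1/2}(z_k+tw_k),\ r^{-1/2}\big).$$
Let $\mu$ consist of $q$ copies of each of the $2K$ points $(\pm q^{-1/2}e_l,r^{-1/2})$, together with $r-N-2Kq$ copies of $(0,r^{-1/2})$. Then $\nu_W=\mu+\lambda_W$ is the lift of a model with $r$ sources. All atoms have squared norm at most $(j+1)/q\le\varrho^2$, and $I/2\preceq T_2(\mu)\preceq2I$. In particular, $\mu$ is spread at $I$.

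*Selecting a family.* Draw $W$ uniformly. With probability at least $0.9$, its operator norm is at most $C\sqrt q$, by the standard bound for random sign matrices. In that case $T_2(\nu_W)\preceq C_0I$. Since $T_i(\lambda_W)$ is a sum of $N$ independent tensors,
$$\mathbb E\|T_i(\lambda_W)-\mathbb ET_i(\lambda_W)\|\le\sqrt N\,\frac{it}{\sqrt q}\Big(\frac{j+1}q\Big)^{\frac{i-1}2}=i(j+1)^{\frac{i-1}2}q^{-\frac{i-j}2}\Delta.$$
By Markov's inequality, with probability at least $0.9$,
$$\sum_{i\ge j}\Lambda^{3(i-j)}\|T_i(\lambda_W)-\mathbb ET_i(\lambda_W)\|\le C\Delta.\tag{8}$$

Partition the matrices with both properties according to the exact value of $T_1(\lambda_W)$ and according to cells of diameter $\Delta$ for $T_2(\lambda_W),\dots,T_{j-1}(\lambda_W)$. There are at most $\exp(CK^{j-1}\Lambda)$ classes. A Hamming ball of radius $Nh/4$ has probability at most $e^{-Nh/8}$, and $Nh=qh^2\ge cK^{j-1}\Lambda^9$. Greedy selection in the largest class thus gives a family $\mathcal W$ of at least $\exp(qh^2/10)$ matrices, at pairwise Hamming distance at least $Nh/4$.

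*Separation.* Consider the entry of $T_j(\nu_W)$ indexed by the $k$th tuple and coordinate $l$ of the last block. It equals $tq^{-j/2}w_k(l)$. Hence distinct $W,W'\in\mathcal W$ satisfy
$$\|T_j(\nu_W)-T_j(\nu_{W'})\|\ge tq^{-j/2}\sqrt N=\Delta.$$
By (8), this norm is at most $C\Delta\le1$. Lemma 3 gives $\mathcal D_{\rm TV}(Y_{\nu_W},Y_{\nu_{W'}})>2\epsilon$ when $C_1$ is large. All members of the family share $T_1$. By (3), $X$ and $Y_{\nu_W}$ can therefore be simulated from each other without knowing $W$. An $\epsilon$-accurate estimator thus identifies $W$ from $n$ copies of $Y_{\nu_W}$ with probability at least $2/3$.

*Information.* We may assume $n\le Kr_0/\epsilon^2$. By (4b) and Lemma 2(a), replacing the sampling law by $Q_{\lambda_W}$ lowers the success probability by at most $Cnd\sqrt\eta\le1/6$. The choice of class and (8) give $\Psi_I(\lambda_W,\lambda_{W'})\le C\Lambda^{3j}\Delta$. All pairwise divergences are therefore at most $C\Lambda^{6j}\Delta^2$. Fano's inequality yields
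$$n\ge\frac{cqh^2}{\Lambda^{6j}\Delta^2}\ge\frac{Kr_0}{\epsilon^2\Lambda^C}.\qquad\square$$

### Proof of Theorem 2

The first lemma below shows that moments determine the heavy atoms. Those atoms may nearly coincide, and their lengths may differ by large factors. The second lemma supplies the candidates.

**Lemma 4 (Rigidity).** *Let $L\ge1$ be an integer, $R\ge3$ and $\gamma\in(0,1/2)$. Put $\ell=L+\log(rdR/\gamma)$. Let $\nu=\sum_{k\le r}\delta_{a_k}$ be supported in $B_R\subset\mathbb R^d$, with*
$$\sum_{k:\,\|a_k\|>1}\frac{a_ka_k^T}{\|a_k\|^2}\preceq LI.$$
*Suppose that a nonnegative measure $\nu'$ on $B_R$ satisfies $|\int x^\beta d(\nu-\nu')|\le\exp(-C\ell^{11})$ for all $|\beta|\le C\ell^6$. Then $|\int f\,d(\nu-\nu')|\le\gamma$ for every $1$-Lipschitz $f$ on $B_R$ that vanishes on $B_2$.*

**Lemma 5 (Candidates).** *Let $\nu$ consist of $r$ unit atoms in $B_2\subset\mathbb R^d$. Let $\gamma\le1/4$ and $s=\lceil C\log2r\rceil$. Given the moments of $\nu$ up to degree $2s$ to accuracy $(\gamma/d)^{Cs}$, one can compute, in $(2d)^{O(s\log(1/\gamma))}$ operations, a list containing a point within $\gamma$ of every atom.*

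Set $\sigma=1$ if there is no noise. Take $\Lambda=\lceil C\log(r\sigma/\epsilon)\rceil$, $D=\Lambda^{C'}$ and $\delta=\exp(-D^2)$, where $C$ and $C'$ are large.

**Step 1: the algorithm matches the moments.** We estimate the covariance from $O(K^2\sigma^4)$ samples, subtract $\Sigma_0$, and whiten. This gives (7) with probability $0.9$. The lift $\nu$ then satisfies $I/2\preceq T_2(\nu)\preceq2I$, so its atoms lie in $B_2$.

Let $\xi$ be the noise and $\xi'$ a simulated independent copy. Then $\mathbb E(X+\xi+\sqrt{-1}\,\xi')^\beta=\mathbb EX^\beta$. For $|\beta|\le D$, this estimator has second moment at most $(r\sigma D)^{CD}$. By (3), the moments of $X$ determine those of $Y_\nu+T_1(\nu)$, whose cumulant of index $\beta\neq0$ is $(|\beta|-1)!\int x^\beta d\nu$. The conversion amplifies small errors by at most $(rD)^{CD}$. By Chebyshev's inequality, any prescribed accuracy $\exp(-\Lambda^{O(1)})$ for all the $\hat m_\beta$ is reached with probability $0.9$ from $\exp(\Lambda^{O(1)})$ samples.

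Apply Lemma 5 with $\gamma=\delta/(4rD2^D)$, and take the estimation error below both $\delta/4$ and the accuracy that the lemma requires. Projecting the candidates does not increase their distance to any atom. Moving each atom to its nearest candidate therefore gives a feasible point of the linear program. The total cost is $\exp(\Lambda^{O(1)})$. Every feasible point defines a measure $\nu'$ of mass $r$ with
$$\Big|\int x^\beta d(\nu-\nu')\Big|\le\delta\qquad(|\beta|\le D).\tag{9}$$

**Step 2: the lifted laws are close.** Choose $M$ by (5) with $\tau=\varrho^2$, so that $V_M(\nu)=M$. In the coordinates $a\mapsto M^{-1/2}a/\varrho$, (6) gives the geometric hypothesis of Lemma 4 with $L=\Lambda^8$ and $R=2/(\eta\varrho)$. This change of coordinates multiplies moment errors of degree $i$ by at most $(dR)^i$. For large $C'$, (9) therefore allows us to apply Lemma 4 with $\gamma=e^{-\Lambda^3}$.

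Let $\chi(a)$ be $\|a\|_M/\varrho-2$ clipped to $[0,1]$, and put
$$\mu=\chi\nu,\qquad\lambda=(1-\chi)\nu,\qquad\mu'=\chi\nu',\qquad\lambda'=(1-\chi)\nu'.$$
We apply Lemma 4 to $\chi f$ for two kinds of $f$: the test functions of Lemma 1, and monomials in $M^{-1/2}a$ of degree at most $\Lambda$. In the new coordinates, each such product vanishes on $B_2$ and is $e^{C\Lambda^2}$-Lipschitz on $B_R$. The first kind gives
$$\mathcal D_{\rm TV}(P_{\mu+\lambda'},P_{\nu'})\le\eta.$$
The second kind, together with (9), gives $\|T_i(\lambda)-T_i(\lambda')\|_M\le e^{-\Lambda^2}$ for $2\le i\le\Lambda$. Both $\lambda$ and $\lambda'$ have mass at most $r$ and lie in $\{\|a\|_M\le3\varrho\}$. Hence
$$\Psi_M(\lambda,\lambda')\le\Lambda^{3\Lambda+1}e^{-\Lambda^2}+2r\sum_{i>\Lambda}(3/\Lambda)^i\le2\eta.$$

The weights in $V_M$ are at least $1/9$ on the support of $\lambda'$, and $T_2(\lambda')\succeq T_2(\lambda)-M/2$. It follows that
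$$V_M(\mu+\lambda')\succeq\tfrac19V_M(\nu)-\tfrac1{18}M=\tfrac1{18}M.$$
Thus $\nu/2$ and $(\mu+\lambda')/2$ are spread at $M$. Lemma 2(b) and the triangle inequality give $\mathcal D_{\rm TV}(P_\nu,P_{\nu'})\le9\eta$.

**Step 3: undoing the lift.** The measure $\nu'$ has mass $r$ and lies in $\{x_d=1/\sqrt r\}$. Therefore (3) also holds for $\nu'$ and $X'=\hat\Theta\hat p$. Write the two right-hand sides of (3) as $\Gamma Z$ and $\Gamma'Z'$, where $Z,Z'\in B_2$.

By Step 2, (9) and Markov's inequality for $\|G\|^2$, there is a coupling under which
$$\|\Gamma Z-\Gamma'Z'\|\le\sqrt\eta\quad\text{and}\quad\Gamma\ge\eta^{1/8},$$
except with probability $Cd\eta+\eta^{1/8}$. On this event, the last coordinate gives $|\Gamma-\Gamma'|\le\sqrt{r\eta}$. Thus $\|Z-Z'\|\le3\sqrt r\,\eta^{3/8}$, and so $\|X-X'\|\le\eta^{1/3}$.

The algorithm outputs the law of $X'+\eta^{1/4}G$ in whitened coordinates. By (4a) and (4b), its error is at most
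$$\eta^{1/12}+Cd\eta^{1/8}\le\epsilon.\qquad\square$$

## B Proofs of Lemmas and Corollaries

**Proof of Corollary 1.** Map the true and fitted sources by $\theta\mapsto2\sqrt L\,S^{-1/2}(\theta-\bar\theta)$. By (7), all images lie in $B_{6\sqrt L}$. The outer products of the true images sum to $4LI$. Lemma 4 therefore applies with $4L$ in place of $L$, and $B_2$ corresponds to leverage at most $1/L$. The new coordinates are affine functions of the lifted ones, with coefficients $O(\sqrt L)$. After increasing $\Lambda$ by $L$, (9) supplies the required moment accuracy. This proves the first claim.

For the converse, take a regular $r$-gon and its rotation by $\pi/r$. Equally spaced configurations are also studied in [8]. The two models share $\bar\theta$ and $S$, and every source has leverage $2/r$. The function $f(\theta)=\max_k(r^{-3/2}-\|\theta-\theta_k\|_S)_+$ is admissible for $L=r$. Its sum is $r^{-1/2}$ over the first polygon and zero over the second, so a successful method distinguishes them.

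After scaling, both lifts have $T_2=I$ and atoms of squared norm $3/r$. Their tensors $T_i$ agree for $i<r$. With $\Lambda=\lfloor r^{1/9}\rfloor$, half of each lift is spread at $I$, and $\Psi_I\le2r\sum_{i\ge r}4^{-i}\le\eta$. By Lemma 2(b) and (4b), the two laws are within $C\sqrt\eta$. Distinguishing them requires $\exp(cr^{1/9})$ samples. $\square$

**Proof of Lemma 1.** Let $\nu_t=(1-t)\nu'+t\nu$. The gamma process has Lévy measure $e^{-u}du/u$. Applying its generator to each atom gives, for smooth $f$ with bounded derivatives,
$$\frac d{dt}\mathbb Ef(Y_{\nu_t})=\int\!\!\int_0^\infty\big[H_t(ua)-H_t(0)-u\langle a,\nabla H_t(0)\rangle\big]\frac{e^{-u}}u\,du\,d(\nu-\nu')(a),\tag{10}$$
where $H_t(x)=\mathbb Ef(Y_{\nu_t}+x)$. For a Borel set $E$, take $f(x)=\mathbb P(x+\eta G\in E)$. Then $\|\nabla H_t\|\le1/(2\eta)$. The inner integral in (10) vanishes at $a=0$. Its gradient in $a$ is $\int_0^\infty(\nabla H_t(ua)-\nabla H_t(0))e^{-u}du$, which has norm at most $1/\eta$. Integrate over $t$. $\square$

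**Proof of Lemma 2.** *Extracting a Gaussian.* Split the atoms of $\mu$ so that all masses satisfy $\alpha_i\le1$. The density of $\Gamma_i$ is then at least $\alpha_i/15$ on $[1,2]$.

Let $\tilde N_i\sim\mathcal N(3/2,1/(100\Lambda))$, and let $N_i$ have this law conditioned on $[1,2]$. The density of $N_i$ is at most $C\sqrt\Lambda$. We may therefore write
$$\Gamma_i=\xi_iN_i+(1-\xi_i)R_i,\qquad\xi_i\sim\mathrm{Bernoulli}(\alpha_i/\Lambda),$$
with independent $\xi_i,N_i,R_i$. Couple $N_i=\tilde N_i$ whenever $\tilde N_i\in[1,2]$. Their difference has mean zero and second moment at most $Ce^{-6\Lambda}$. Replacing every $N_i$ by $\tilde N_i$ moves $Y_\mu$ by at most $Ce^{-3\Lambda}(\operatorname{tr}T_2(\mu))^{1/2}$ in $L^2$. By (4a), this changes $P_\mu$ by at most $\eta/2$.

After the replacement, condition on all $\xi_i$ and $R_i$. The vector $Y_\mu+\eta G$ is then Gaussian, with covariance at least $J/(100\Lambda)$, where
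$$J=\frac{\eta^2}\Lambda I+\sum_i\xi_i\min\Big\{1,\frac{\varrho^2}{\|a_i\|_M^2}\Big\}a_ia_i^T.$$
We have $\mathbb EJ\succeq M/\Lambda^2$. Each random summand is at most $\varrho^2M$, and the deterministic term can be split into pieces with the same bound. By (F3), $J\succeq M/(2\Lambda^2)$ except with probability $de^{-\Lambda^6/8}\le\eta/2$.

Consequently, $P_\mu$ is within $\eta$ of the law of $Z+\sqrt2\,sM^{1/2}G$ for some random vector $Z$, where $s=1/(20\Lambda^{3/2})$. Let $Q_\lambda$ be the law of this vector plus an independent $Y_\lambda$. This proves the total-variation bound in (a).

*Bounding the divergence.* Use the coordinates $x\mapsto M^{-1/2}x/s$. The Gaussian term becomes a sum of two standard Gaussians. By data processing and convexity of the divergence,
$$\mathrm{KL}(Q_\lambda\|Q_{\lambda'})\le\tfrac12W_2^2(Y_\lambda+G,\,Y_{\lambda'}+G).$$
Put $U=20\Lambda$. Delete the jumps larger than $U$ from the gamma processes and recenter, obtaining $\tilde Y_\lambda$. Then
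$$\mathbb E\|Y_\lambda-\tilde Y_\lambda\|^2\le(U+1)e^{-U}s^{-2}\eta^{-3}\le\eta^2/4,$$
and likewise for $\lambda'$. Formula (10) holds for $\tilde Y$, with $u$ restricted to $(0,U]$.

Let $\lambda_t=(1-t)\lambda'+t\lambda$ and $\omega(v)=\int_v^Ue^{-u}du/u$, so that $\int_0^U\omega\le1$. Write the bracket in (10) as $\int_0^u\langle a,\nabla H_t(va)-\nabla H_t(0)\rangle dv$, and absorb the shift $va$ into the Gaussian density. For $f\in C_c^\infty$ this gives
$$\frac d{dt}\mathbb Ef(\tilde Y_{\lambda_t}+G)=\mathbb E\langle\nabla f(\tilde Y_{\lambda_t}+G),g(G)\rangle,$$
where
$$g(z)=\int a\int_0^U\big(e^{v\langle a,z\rangle-v^2\|a\|^2/2}-1\big)\omega(v)\,dv\,d(\lambda-\lambda')(a).$$
At $z=G$, the covariance of two such exponentials is $e^{vv'\langle a,a'\rangle}-1$. Expanding it in a power series,
$$\mathbb E\|g(G)\|^2=\sum_{i\ge1}\frac1{i!}\Big(\int_0^Uv^i\omega(v)dv\Big)^2\|T_{i+1}(\lambda)-T_{i+1}(\lambda')\|^2.$$
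The integrals are at most $U^i$, and $U/s\le\Lambda^3$. In terms of the original coordinates, the sum is therefore at most $\Psi_M(\lambda,\lambda')^2$. Apply (F4) with $v_t=\mathbb E[g(G)\mid\tilde Y_{\lambda_t}+G]$ and add the two truncation errors. The Wasserstein distance is at most $\Psi_M(\lambda,\lambda')+\eta$, which proves (a).

*Part (b).* Apply (a) to the spread measure $\nu/2$ and the pair $\lambda/2,\lambda'/2$, and then add an independent $Y_{\mu/2}$. Pinsker's inequality gives
$$\mathcal D_{\rm TV}(P_\nu,P_{(\nu+\nu')/2})\le\tfrac12\Psi_M(\lambda,\lambda')+3\eta.$$
Exchange the roles of $\nu$ and $\nu'$ and add the two bounds. $\square$

**Proof of Lemma 3.** Let $\psi(t)=\sum_{i\ge2}\langle T_i(\nu),t^{\otimes i}\rangle/i$ be the cumulant generating function of $Y_\nu$. Define the symmetric Appell tensors $\mathcal A_i$ by
$$e^{\langle t,y\rangle-\psi(t)}=\sum_i\langle\mathcal A_i(y),t^{\otimes i}\rangle/i!.$$
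Define $\psi'$ and $\mathcal A_i'$ in the same way for $\nu'$.

At $y=Y_\nu$, the generating function factors over the atoms. For a symmetric tensor $B$, this gives
$$\langle B,\mathcal A_i(Y_\nu)\rangle=\sum_{k_1,\dots,k_i}\langle B,a_{k_1}\otimes\cdots\otimes a_{k_i}\rangle\prod_k\pi_{n_k}(\Gamma_k).$$
Here $n_k$ is the multiplicity of $k$ in the tuple, $\pi_0=1$, and each $\pi_n$ with $n\ge1$ is a fixed polynomial of mean zero. Terms with different index sets are orthogonal. Each index set arises from at most $i^i$ tuples, and the squared coefficients sum to at most $C_0^i\|B\|^2$. For $1\le i\le j$, this variable thus has mean zero and $L^2$ norm at most $C\|B\|$. The same holds for $\nu'$.

Expand $e^{\psi'-\psi}=\sum_i\langle N_i,t^{\otimes i}\rangle/i!$, and put $E=T_j(\nu')-T_j(\nu)$. The hypotheses give
$$N_0=1,\qquad\|N_i\|\le C\Delta\quad(1\le i<j),\qquad\|N_j-(j-1)!E\|\le C\Delta^2.$$
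Multiplying generating functions gives $\mathcal A_j=\sum_i\binom ji\operatorname{Sym}(\mathcal A'_{j-i}\otimes N_i)$. Hence $f=\langle E/\|E\|,\mathcal A_j\rangle$ has mean zero under $Y_\nu$, mean at least $\Delta$ under $Y_{\nu'}$, and $L^2$ norm at most $C$ under both. Hölder's inequality and (F2) yield
$$\Delta\le(Cp)^j\,\mathcal D_{\rm TV}(Y_\nu,Y_{\nu'})^{1-1/p}.$$
Take $p=\log(1/\Delta)$. $\square$

**Proof of Lemma 4.** Call $a_k$ heavy if $\|a_k\|>1$, and write $u_k=a_k/\|a_k\|$. For any unit vector $v$, fewer than $4L$ heavy atoms satisfy $|\langle u_k,v\rangle|>1/2$. The *size* of a polynomial will mean the sum of the absolute values of its coefficients.

*Step 1: peak polynomials.* Let $3/2\le\|y\|\le R$ and $b,\xi\in(0,1)$. We construct a polynomial $p$ with $p(y)=1$. Its degree is at most $D_0=C(L\log(rR/b)+\log(1/\xi))$, its size is at most $(CdR/b)^{D_0}$, and it has the following properties.

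- (i) $|p(x)-1|\le\xi$ whenever $\|x-y\|\le\xi b/(6D_0)$.
- (ii) $p(a_k)=0$ for every heavy atom with $\|a_k-y\|\ge b$.
- (iii) $|p|\le\xi$ on $B_{0.8\|y\|}$.

Let $v=y/\|y\|$. The polynomial is a product of three kinds of factors.

First, for each heavy atom with $|\langle u_k,v\rangle|>1/2$ and $\|a_k-y\|\ge b$, take
$$1-\frac{\langle x-y,a_k-y\rangle}{\|a_k-y\|^2}.$$
There are fewer than $4L$ such factors. Each is at most $3R/b$ in absolute value on $B_R$.

Second, consider the heavy atoms with $|\langle u_k,v\rangle|\le1/2$. Greedy coloring splits them into at most $4L$ classes, within each of which $|\langle u_k,u_l\rangle|\le1/2$ for $k\ne l$. Put $m=\lceil\log_22r\rceil$. For one class, consider the Gram matrix of $v^{\otimes m}$ and the $u_k^{\otimes m}$. Its absolute off-diagonal row sums are at most $1/2$, so it is at least $I/2$. There is therefore a tensor $B$ with
$$\|B\|\le\sqrt2,\qquad\langle B,v^{\otimes m}\rangle=1,\qquad\langle B,u_k^{\otimes m}\rangle=0\ \text{ throughout the class}.$$
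Take the factor $\langle B,(x/\|y\|)^{\otimes m}\rangle$. By homogeneity, it vanishes at every atom of the class, regardless of the atom's length.

Third, take $(\langle x,v\rangle/\|y\|)^J$, where $J$ is the least integer with $0.8^J(5R/b)^{4L}\le\xi$.

Properties (ii) and (iii) follow, as do the degree and size bounds. For $\|x-y\|\le1/m$, each linear factor is within $\|x-y\|/b$ of one, and each factor of the second kind is within $3m\|x-y\|$ of one. Multiplying these bounds gives (i).

*Step 2: approximating $f$.* Put $\xi=\gamma/(20r^2R)$ and $b_i=e^{-C_2\ell i}$. For $i\le4L$, Step 1 with $b=b_i$ has $D_0\le CC_2\ell^3$. A large constant $C_2$ therefore ensures $b_1\le\xi$ and $b_{i+1}\le\xi b_i/(6D_0)$.

Let $y$ be an atom of norm greater than $2$. Fewer than $4L$ atoms lie within $b_1$ of it. Hence there is an index $i=i(y)\in\{1,\dots,4L\}$ such that no atom has distance from $y$ in $(b_{i+1},b_i]$. Call the atoms within $b_{i+1}$ of $y$ its cluster.

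Go through these atoms $y$ in increasing order of $i(y)$, and select each one that is not in a previously selected cluster. The selected clusters cover all atoms of norm greater than $2$. They are disjoint, because a later center is more than $b_{i(y)}>2b_{i(y)+1}$ away from $y$.

For each selected $y$, let $p_y$ be its peak polynomial with $b=b_{i(y)}$. Set
$$P=\sum_yf(y)p_y,\qquad E=B_{3/2}\cup\{a_1,\dots,a_r\}.$$
On $B_{3/2}$ we have $f=0$ and, by (iii), $|P|\le rR\xi$. At an atom in a selected cluster, only one term of $P$ is nonzero, and (i) applies to it. At any other heavy atom, $P=f=0$. Therefore $|P-f|\le2rR\xi$ on $E$.

The polynomial $P$ has degree $O(\ell^3)$. Its size and its Lipschitz constant on $B_R$ are $\exp(O(\ell^5))$. We can thus choose $b=\exp(-O(\ell^5))$ so that $|P-f|\le1/b$ on $B_R$, and $|P-f|\le3rR\xi$ at all points of $B_R$ within $b$ of $E$.

*Step 3: locating $\nu'$.* Let $F$ be the set of points of $B_R$ farther than $b$ from $E$. For $y\in F$, apply Step 1 with parameters $b$ and $b\xi$. The resulting polynomial has degree at most $D_1=O(\ell^6)$ and size at most $H=\exp(O(\ell^{11}))$. It satisfies $p(y)=1$ and $\int p^2d\nu\le r(b\xi)^2$.

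Let $z(x)$ be the vector of monomials of degree at most $D_1$, and define
$$\mathcal H=\int zz^Td\nu,\qquad\kappa(x)=z(x)^T\big(\mathcal H+(b\xi/H)^2I\big)^{-1}z(x)\ge0.$$
Applying Cauchy–Schwarz to the coefficient vector of $p$ gives $1\le(r+1)(b\xi)^2\kappa(y)$ for $y\in F$. On the other hand, $\int\kappa\,d\nu\le\operatorname{rank}\mathcal H\le r$. The polynomial $\kappa$ has degree $O(\ell^6)$ and size $\exp(O(\ell^{11}))$, so the moment hypothesis gives $\int\kappa\,d\nu'\le r+1$. Hence
$$\nu'(F)\le(r+1)^2(b\xi)^2\le b\xi.$$
The moment hypothesis also gives $\nu'(B_R)\le r+1$ and $|\int P\,d(\nu-\nu')|\le\xi$. Combining these bounds,
$$\Big|\int f\,d(\nu-\nu')\Big|\le\xi+3rR\xi(2r+1)+\frac{\nu'(F)}b\le\gamma.\qquad\square$$

**Proof of Lemma 5.** Given $y\in B_2$ and $b\in[\gamma,2]$, we produce $(2d)^{O(s)}$ points such that every atom within $b$ of $y$ is within $b/2$ of one of them. The lemma follows by starting from $y=0$, $b=2$ and repeating this for $O(\log(1/\gamma))$ rounds, projecting the new points onto $B_2$ each time.

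Write $x(a)=(1,(a-y)/b)\in\mathbb R^{d+1}$, and define
$$\mathcal H=\int x(a)^{\otimes s}\big(x(a)^{\otimes s}\big)^Td\nu(a),\qquad\mathcal R=I-(I+\mathcal H)^{-1}.$$
Then $\mathcal R\succeq0$ and $\operatorname{tr}\mathcal R\le r$. Fix an atom $a$ within $b$ of $y$, and let $v=x(a)/\|x(a)\|$. Since $\mathcal H\succeq v^{\otimes s}(v^{\otimes s})^T$, we have $\langle v^{\otimes s},\mathcal Rv^{\otimes s}\rangle\ge1/2$.

Compute $\hat{\mathcal R}$ by the same formula from the positive part of the estimate of $\mathcal H$. The formula is $1$-Lipschitz in operator norm on positive semidefinite matrices. The assumed accuracy therefore gives
$$\hat{\mathcal R}\succeq0,\qquad\operatorname{tr}\hat{\mathcal R}\le r+1,\qquad\langle v^{\otimes s},\hat{\mathcal R}v^{\otimes s}\rangle\ge1/3.$$
Moreover, $\hat{\mathcal R}$ commutes with permutations of the tensor factors.

Let $g\in\mathbb R^{d+1}$ have $4$-wise independent coordinates, each uniform on the list $(\sqrt3,-\sqrt3,0,0,0,0)$. The standard constructions in characteristics two and three give a sample space $\mathcal G$ of size $(2d)^{O(1)}$. The first four moments of $g$ are Gaussian. With $\Pi=vv^T$, it follows that $\mathbb E\langle g,v\rangle^2gg^T=I+2\Pi$. For each $(g_1,\dots,g_{s-1})\in\mathcal G^{s-1}$, form the positive semidefinite matrix
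$$N=(g_1\otimes\cdots\otimes g_{s-1}\otimes I)^T\,\hat{\mathcal R}\,(g_1\otimes\cdots\otimes g_{s-1}\otimes I).$$

For the analysis, let $\bar N=\mathbb E\big[N\prod_l\langle g_l,v\rangle^2\big]$. Let $w_m$ be the trace of $\hat{\mathcal R}$ on the subspace spanned by products with $m$ factors in $v^\perp$ and $s-m$ factors equal to $v$. Permutation symmetry gives
$$\operatorname{tr}\bar N(I+2\Pi)=\sum_mw_m3^{s-m},\qquad\operatorname{tr}\bar N(I-\Pi)=\sum_mw_m3^{s-m}\frac ms.$$
Since $w_0\ge1/3$ and $\sum_m w_m\le r+1$, the ratio of the second sum to the first is $O(\log(2r)/s)$. By the choice of $s$, some tuple therefore has $N\ne0$ and $\operatorname{tr}N(I-\Pi)\le10^{-4}\operatorname{tr}N$.

A top unit eigenvector of this $N$ is within $0.02$ of $\pm v$. The first coordinate of $v$ is at least $1/\sqrt2$. Rescaling the eigenvector to the form $(1,\hat x)$ thus gives $\|\hat x-(a-y)/b\|\le1/2$. It suffices to output $y+b\hat x$ for every tuple for which this rescaling is defined. $\square$
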